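# Estimated Metropolis–Hastings weights in high dimension: the squared target and the run length needed for variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accepted states of a Metropolis–Hastings chain can be reweighted by estimates of their importance weights. Iliopoulos and Malefaki showed, on finite spaces, that the resulting estimator has an asymptotic variance with no sum of autocovariances. We ask what it estimates after a given number $n$ of accepted states, and when this variance is attained. We answer both questions as the dimension $d$ grows, for a stationary random walk chain with Gaussian increments of variance proportional to $1/d$ and any smooth strongly log-concave target $\pi$ of bounded condition number. For Lipschitz integrands, to leading order, the estimator integrates against the normalized density $\pi^\beta$. The explicit exponent $\beta$ rises from 1 to 2 as $n$ grows, stays at 2 for a superexponentially long time, and then returns to 1. Inside the plateau the estimator is consistent for the normalized *square* of the target, for all bounded integrands. Consistency for $\pi$ begins with a cutoff at an explicit $n_*=d^{d/2}e^{O(d)}$. A dimension-free variance is attained for $n\geq d^{(1+\varepsilon)d}$, whereas for $d\ll n\leq d^{(1-\varepsilon)d}$ the worst-case error over bounded integrands exceeds that of the ergodic mean by an unbounded factor. For Lipschitz integrands, a plateau at $\pi^2$ remains when each state is left out of its own weight.

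*Key words and phrases:* Metropolis–Hastings algorithm, importance sampling, estimated weights, high dimension, cutoff.

## 1 Introduction

The ergodic mean of a Metropolis–Hastings (MH) chain weights each accepted state by its number of repetitions. Malefaki and Iliopoulos (2008) proposed to replace these counts by estimates of their conditional expectations. Iliopoulos and Malefaki (2013) found that this can be more efficient than using the exact expectations. Their theory concerns long runs on a fixed finite space. Here we study a run of given length in a space of large dimension.

Let $\pi$ be a positive density on $\mathbb R^d$. Consider the random walk MH algorithm whose increments have an even density $q$ with $q\leq q(0)=q_0<\infty$. Put
$$\rho(x,z)=\frac{q(z-x)}{\max\{\pi(x),\pi(z)\}},\qquad p(x)=\int\rho(x,z)\pi(z)\,\mathrm dz,$$
so that $p(x)$ is the acceptance probability at $x$. Let $X_1,X_2,\ldots$ be the accepted states and $\xi_1,\xi_2,\ldots$ their numbers of repetitions. The following facts are in Malefaki and Iliopoulos (2008) and Douc and Robert (2011).

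**Proposition 1.** *(a) The accepted states form a reversible Markov chain with transition density $g(z|x)=\rho(x,z)\pi(z)/p(x)$ and stationary density $g=\kappa p\pi$, where $\kappa=1/E_\pi(p)$.*

*(b) Given the accepted states, the $\xi_i$ are independent and geometric with means $1/p(X_i)=\kappa w(X_i)$, where $w=\pi/g$.*

We write $G$ for the transition operator in (a) and assume throughout that $X_1\sim g$. The ergodic mean is $\hat h_{MH}=\sum_i\xi_ih(X_i)/\sum_i\xi_i$. The estimator with estimated weights is
$$\hat h_{\hat w}=\frac{\sum_{i=1}^nW_ih(X_i)}{\sum_{i=1}^nW_i},\qquad W_i=\Big\{\sum_{j=1}^n\xi_j\rho(X_j,X_i)\Big\}^{-1}.\tag{1}$$
On a finite space, Iliopoulos and Malefaki (2013, Theorem 1) proved that $n^{1/2}\{\hat h_{\hat w}-E_\pi(h)\}$ is asymptotically normal with variance
$$\sigma^2_{\hat w}(h)=E_g(b^2)-E_g\{p\,(Gb)^2\},\qquad b=w\{h-E_\pi(h)\}.\tag{2}$$
For a bounded $h$ and an acceptance probability bounded below, (2) is bounded however slowly the chain mixes. By contrast, the asymptotic variance of the ergodic mean under a well-tuned random walk is typically of order $d$ (Roberts et al., 1997). Thus (2) promises a $d$-fold gain without further evaluations of the target. We show, for well-conditioned log-concave targets, that the gain is eventually realized, and we describe what happens before then.

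Several related estimators appear in the literature. Rudolf and Sprungk (2020) reweight all proposals and also obtain a variance free of autocorrelations. Schuster and Klebanov (2021) use a mixture estimated from the same run, as in (1), but prove limit theorems only for the exact mixture. Aeckerle-Willems et al. (2026) give error bounds for importance sampling with an estimated proposal.

The closest rate results that we know concern integration with kernel density weights (Delyon and Portier, 2016; Azaïs et al., 2018). For bandwidth $\sigma$, their bounds contain a term $n^{-1}\sigma^{-d}$, which suggests the two scales $\sigma^{-d}$ and $\sigma^{-2d}$ found below. These are upper bounds in fixed dimension, and they do not identify what is estimated at smaller $n$. For exact weights, Chatterjee and Diaconis (2018) found the sample size required by importance sampling, and we use their truncation argument. The first of our regimes is analogous to the frozen phase of the random energy model (Derrida, 1981).

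Section 2 states the results, Section 3 gives two examples, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Approximation of the weights and main results

The sum defining $W_i$ contains the term $j=i$, which equals $\xi_iq_0/\pi(X_i)$. Replacing all the other terms by their long-run value gives
$$\widetilde W_i=\Big\{\frac{\xi_iq_0}{\pi(X_i)}+n\kappa p(X_i)\Big\}^{-1}.\tag{3}$$
This approximation is accurate *uniformly in $n$* when $\eta=\int q^2/q_0$ is small. For Gaussian increments, $\eta=2^{-d/2}$.

**Theorem 1.** *Suppose that $p\geq p_0>0$, that $G$ has norm at most $1-\gamma$ on the centred functions in $L^2(g)$, and that $\eta\leq\gamma^2$. For every $n$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_{i=1}^n|W_i-\widetilde W_i|\leq\frac{C\eta^{1/2}}{(\gamma\delta)^2}\sum_{i=1}^n\widetilde W_i,$$
*where $C$ depends only on $p_0$.*

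The remaining results use the following setting.

**Assumption A.** *The target is $\pi=e^{-V}$, with $V$ smooth and $mI\preceq\nabla^2V\preceq I$. The increments are $\mathcal N(0,\sigma^2I)$ with $\sigma^2=\ell^2/d$.*

Limits are taken as $d\to\infty$ with $m,\ell>0$ fixed, while $V$, $n$ and $h$ may depend on $d$ arbitrarily. Positive constants $c,C$ depend only on $m$ and $\ell$ unless stated otherwise. "With high probability" (w.h.p.) means with probability tending to one.

Let $\pi_\beta$ be the density proportional to $\pi^\beta$, and let $E_\beta$ denote expectation under it. Define
$$H(\beta)=E_\beta(V),\qquad K(\beta)=E_\beta\log(\pi_\beta/\pi),\qquad n_*=q_0e^{H(1)}.$$
On $[1,2]$, $H$ decreases and $K$ increases. We shall see that $K(2)\asymp d$, while both $\log n_*$ and $\log q_0+H(2)$ equal $\tfrac d2\log d+O(d)$. For large $d$ we can therefore define $\beta_n\in[1,2]$ by
$$\begin{cases}K(\beta_n)=\log n,&\log n\leq K(2),\\ \beta_n=2,&K(2)\leq\log n\leq\log q_0+H(2),\\ \log q_0+H(\beta_n)=\log n,&\log q_0+H(2)\leq\log n\leq\log n_*,\\ \beta_n=1,&n\geq n_*.\end{cases}$$

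**Theorem 2.** *Under Assumption A:*

*(a) For every $n$ and every 1-Lipschitz $h$, w.h.p. $|\hat h_{\hat w}-E_{\beta_n}(h)|\leq Cd^{1/4}$.*

*(b) Suppose that $\{\log n-K(2)\}/\sqrt d\to\infty$ and $\{\log q_0+H(2)-\log n\}/\sqrt d\to\infty$. Then, whenever $|h|\leq1$,*
$$\hat h_{\hat w}-\frac{\int h\pi^2}{\int\pi^2}\xrightarrow{\mathrm p}0.$$

The error in (a) is small compared with the effect it describes. For the 1-Lipschitz function $h=(V-\min V)^{1/2}$ and fixed $\beta\in(1,2]$, the difference $E_1(h)-E_\beta(h)$ is of order $\sqrt d$. A longer run therefore first takes the estimator *further* from the truth.

**Theorem 3.** *Under Assumption A:*

*(a) For every $n$ and every $|h|\leq1$,*
$$\sum_{i=1}^nW_ih(X_i)-\int_{\{\pi\geq q_0/n\}}h\pi\xrightarrow{\mathrm p}0.$$

*(b) Fix $a\in\mathbb R$ and let $h=I\{V\geq H(1)+a\sqrt d\}$. If $n/d\to\infty$ and $\log n\leq\log n_*+(a-1)\sqrt d$, then $\hat h_{\hat w}\xrightarrow{\mathrm p}0$, although $\liminf E_\pi(h)>0$.*

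*Consequently, when $n/d\to\infty$, the estimator is consistent for all $|h|\leq 1$ if and only if $(\log n-\log n_*)/\sqrt d\to\infty$.*

Part (b) covers runs of practical length, such as $n=d^2$. Taking $a$ very negative shows that nearly all the weight then lies on a set of arbitrarily small $\pi$-probability. Yet the ergodic mean is consistent for all $|h|\leq1$ as soon as $n/d\to\infty$.

The variance reduction begins later still, at roughly the square of $n_*$.

**Theorem 4.** *Under Assumption A, fix $\varepsilon>0$.*

*(a) If $n\geq d^{(1+\varepsilon)d}$ and $|h|\leq1$, the Lévy distance between the law of $n^{1/2}\{\hat h_{\hat w}-E_\pi(h)\}$ and $\mathcal N(0,\sigma^2_{\hat w}(h))$ tends to zero. Moreover, $\sigma^2_{\hat w}(h)\leq C$.*

*(b) If $n/d\to\infty$ and $n\leq d^{(1-\varepsilon)d}$, there is an indicator function $h$ such that $(n/d)^{1/2}|\hat h_{\hat w}-E_\pi(h)|\xrightarrow{\mathrm p}\infty$. In contrast, $(n/d)^{1/2}\{\hat h_{MH}-E_\pi(h)\}=O_p(1)$ for all $|h|\leq1$.*

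In view of (3), one might hope to remove the problem by omitting the term $j=i$ from (1). Denote the resulting weights and estimator by $W_i^-$ and $\hat h^-_{\hat w}$.

**Theorem 5.** *Under Assumption A there is a constant $C_1$ such that, if $e^{C_1d}\leq n\leq e^{-C_1d}d^{d/2}$ and $h$ is 1-Lipschitz, then w.h.p. $|\hat h^-_{\hat w}-E_2(h)|\leq Cd^{1/4}$.*

## 3 Examples

### 3.1 Normal target distribution

Let $\pi=\mathcal N(0,I)$, the $d$-dimensional version of Example 3.3 of Iliopoulos and Malefaki (2013). Then $\pi_\beta=\mathcal N(0,I/\beta)$ and
$$K(\beta)=\tfrac d2(\log\beta-1+1/\beta),\qquad\log q_0+H(\beta)=\tfrac d2\{\log(d/\ell^2)+1/\beta\}.$$
By Theorem 2(a), the estimate of $E_\pi(|x|)/\sqrt d\approx1$ is w.h.p. $v^{1/2}+O(d^{-1/4})$, where $v=1/\beta_n$ is given in Table 1.

| Range of $n$ | Apparent variance $v$ |
|---|---|
| up to $e^{(\log2-1/2)d/2}\approx e^{0.097d}$ | the root $v\leq1$ of $v-1-\log v=(2/d)\log n$ |
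| then up to $(e^{1/2}d/\ell^2)^{d/2}$ | $1/2$ |
| then up to $n_*=(ed/\ell^2)^{d/2}$ | $(2/d)\log n-\log(d/\ell^2)$ |
| beyond $n_*$ | $1$ |

Table 1: The four regimes for the standard normal target.

Inside the plateau, the estimate of $\pi(|x_1|>1.96)\approx0.05$ converges to $2\Phi(-1.96\sqrt2)\approx0.0056$. With the usual choice $\ell=2.38$, the formula for $n_*$ gives about $2.5\times10^3$, $6.6\times10^9$ and $3.2\times10^{34}$ for $d=10$, $20$ and $50$.

For $h=\sin x_1$, the Dirichlet form of the MH chain is at most $\ell^2/(2d)$. Jensen's inequality for the spectral measure then shows that $\hat h_{MH}$ has asymptotic variance at least $cd$. So the variance in Theorem 4(a) is indeed smaller by a factor of order $d$.

### 3.2 Probit regression

Consider a probit model with a full-rank design matrix $\boldsymbol Z$ and prior $\mathcal N(0,\lambda(\boldsymbol Z'\boldsymbol Z)^{-1})$, with $\lambda$ fixed. Since $0<-(\log\Phi)''<1$, the Hessian of $V$ lies between $\boldsymbol Z'\boldsymbol Z/\lambda$ and $(1+1/\lambda)\boldsymbol Z'\boldsymbol Z$. Take Gaussian increments with covariance $\ell^2\{d(1+1/\lambda)\boldsymbol Z'\boldsymbol Z\}^{-1}$. After a linear change of variables, Assumption A holds with $m=1/(1+\lambda)$, whatever the data. Inside the plateau the estimator reports the posterior that would result from counting every observation twice and halving the prior covariance.

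## 4 Discussion

Formula (2) removes the cost of autocorrelation, but the price is a run long enough to cover the target at the resolution of the proposal. Theorem 3(a) makes this precise: the weights register only the region where $\pi\geq q_0/n$. With an unnormalized target, $\sum_iW_i$ estimates the normalizing constant, and it is too small by the probability of that region.

Our results concern random walk proposals. They do not conflict with the recommendation of Iliopoulos and Malefaki (2013) to use the method for the independence sampler, where no term of the sum in (1) gains from the proximity of two states. We have not treated Langevin proposals, ill-conditioned targets, or the omission of longer blocks of neighbouring states. Nor have we located the exact end of the plateau in Theorem 5.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Norms and inner products are those of $L^2(g)$ unless indicated. In this subsection $C$ depends only on $p_0$. Note that $1\leq\kappa\leq1/p_0$ and $p_0\pi\leq g\leq\pi/p_0$. If $u_i=u(X_i,\xi_i)$, the covariance at lag $l$ is at most $(1-\gamma)^lVar(u_1)$. Hence
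$$Var\Big(\sum_{i=1}^nu_i\Big)\leq2nE(u_1^2)/\gamma.\tag{4}$$

Define the symmetric kernel
$$k(x,z)=\frac{g(z|x)}{g(z)}=\frac{\rho(x,z)}{\kappa p(x)p(z)},$$
and write $k_x=k(x,\cdot)$ and $\bar k(x)=k(x,x)\asymp q_0/\pi(x)$. We have $k(x,z)\leq\bar k(x)q(z-x)/(p_0q_0)$ and $g(z|x)\leq q(z-x)/p_0$. Therefore
$$\|k_x\|_\infty\leq\bar k(x)/p_0,\qquad1\leq\|k_x\|^2\leq\eta\bar k(x)/p_0^2.\tag{5}$$

Put $\zeta_j=\xi_jp(X_j)\geq p_0$. Given the accepted states, the $\zeta_j$ are independent, with mean one and variance $1-p(X_j)$. Set
$$R_i=\sum_{j=1}^n\zeta_jk(X_j,X_i),\qquad D_i=\zeta_i\bar k(X_i),\qquad R_i'=R_i-D_i.$$
Then $W_i=w(X_i)/R_i$ and $\widetilde W_i=w(X_i)/(D_i+n)$.

**Lemma 1.** $E\{(R_i'-n)^2\mid X_i=x,\xi_i\}\leq C\eta\gamma^{-2}\bar k(x)\{n+\bar k(x)\}$.

*Proof.* Let $f=k_x-1$ and $M=\|k_x\|_\infty$. Then $\|f\|\leq\|k_x\|$, $\|f\|_\infty\leq M$, and
$$R_i'-n=-1+\sum_{j\neq i}(\zeta_j-1)k_x(X_j)+\sum_{j\neq i}f(X_j).$$
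Given $X_i=x$, the past and the future are independent chains with kernel $G$. The state $X_{i\pm j}$ has density $1+G^{j-1}f$ with respect to $g$. Thus, for any $u$,
$$|E\{u(X_{i\pm j})\mid X_i=x\}|\leq E_g|u|+(1-\gamma)^{j-1}\|k_x\|\,\|u\|.\tag{6}$$

Apply (6) to $u=fG^lf$. It bounds the conditional mean of $f(X_{i+j})f(X_{i+j+l})$ by
$$(1-\gamma)^l\|k_x\|^2\{1+M(1-\gamma)^{j-1}\}.$$
The same holds for the past. Summing over $j\geq1$ and $l\geq0$, the last sum in the decomposition has second moment at most $C\|k_x\|^2(n/\gamma+M/\gamma^2)$.

The terms of the first sum are uncorrelated. By (6) with $u=k_x^2$, its second moment is at most $\|k_x\|^2(n+2M/\gamma)$. Now use (5). ∎

Let $e_i=|W_i/\widetilde W_i-1|=|R_i'-n|/(D_i+R_i')$. Then
$$e_i\leq\frac{|R_i'-n|}{D_i+n}+\frac{(R_i'-n)^2}{D_i(D_i+n)}.$$
Since $D_i\geq p_0\bar k(X_i)$ and $\eta\leq\gamma^2$, Lemma 1 gives
$$E(e_i\mid X_i,\xi_i)\leq C\eta^{1/2}/\gamma.\tag{7}$$

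It remains to deal with the random normalization. Put $N=16/(\gamma\delta)$. If $n\leq N$, let $u_i=1$. Otherwise choose $y>0$ so that $u_i=\min\{1,\widetilde W_i/y\}$ satisfies $nE(u_1)=N$. In the latter case, (4) shows that $\sum_iu_i\geq N/2\geq1$ with probability at least $1-\delta/2$, and then $\sum_j\widetilde W_j\geq y$.

In both cases, therefore, $\widetilde W_i/\sum_j\widetilde W_j\leq u_i$ for all $i$, with probability at least $1-\delta/2$. By (7) and Markov's inequality, $\sum_iu_ie_i\leq CN\eta^{1/2}/(\gamma\delta)$ with probability at least $1-\delta/2$. The theorem follows. ∎

### A.2 Consequences of Assumption A

From now on $d$ is large. We have $V(x+u)-V(x)\leq\langle\nabla V(x),u\rangle+|u|^2/2$, so at least one of the increments $\pm u$ is accepted with probability at least $e^{-|u|^2/2}$. Hence $p\geq p_0=\frac12e^{-\ell^2/2}$.

The kernel $\rho(x,z)=q(z-x)\min\{1/\pi(x),1/\pi(z)\}$ is a product of nonnegative definite kernels. So $k$ is nonnegative definite and $G$ is a positive operator (cf. Doucet et al., 2015, Proposition 3).

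Andrieu et al. (2024, Theorem 1) prove that, when $mI\preceq\nabla^2V\preceq LI$, the Gaussian random walk MH kernel has spectral gap at least $c_0m\sigma^2e^{-2Ld\sigma^2}$, with $c_0>0$ universal. The Dirichlet form of $G$ is $\kappa$ times that of the MH kernel, and $Var_g\leq\kappa Var_\pi$. Thus Theorem 1 applies with $\gamma=c/d$ and $\eta=2^{-d/2}$. In particular,
$$\sum_i|W_i-\widetilde W_i|\Big/\sum_i\widetilde W_i\xrightarrow{\mathrm p}0.\tag{8}$$

For $\beta\in[1/2,2]$, strong log-concavity gives the inequalities
$$Var_\beta(u)\leq\frac{E_\beta|\nabla u|^2}{\beta m},\qquad E_\beta e^{\lambda\{h-E_\beta(h)\}}\leq e^{\lambda^2/(2\beta m)}\quad\text{for 1-Lipschitz }h\tag{9}$$
(Bakry et al., 2014). With $\psi(\beta)=\log\int\pi^\beta$, we have
$$K=-\psi-(\beta-1)H,\qquad H'=-Var_\beta(V),\qquad K'=(\beta-1)Var_\beta(V).\tag{10}$$
Throughout, put
$$t=n/q_0,\qquad s=(8d/m)^{1/2},\qquad A_\beta=\{|V-H(\beta)|\leq s\}.$$

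**Lemma 2.** *For $\beta\in[1/2,2]$:*

*(a) $m^2d/8\leq Var_\beta(V)\leq4d/m$, $\min V=O(d)$, and $H(\beta)-\min V\asymp d$.*

*(b) $\pi(A_\beta)\geq\frac12e^{-K(\beta)-|\beta-1|s}$.*

*(c) For fixed $a\in\mathbb R$, both $\pi\{V\leq H(1)+a\sqrt d\}$ and $\pi\{V\geq H(1)+a\sqrt d\}$ are bounded away from zero. For fixed $r$, $\sup_v\pi\{|V-v|<r\}\to0$.*

*(d) There are numbers $c_d$ such that $E_2|p-c_d|\to0$.*

*Proof.* Let $J=\Delta V-\beta|\nabla V|^2$. Integration by parts gives, for Lipschitz $\varphi$,
$$E_\beta\{\varphi(V)J\}=-E_\beta\{\varphi'(V)|\nabla V|^2\}.\tag{11}$$
Taking $\varphi=1$ gives $md/\beta\leq E_\beta|\nabla V|^2\leq d/\beta$. The integrated Bochner formula gives
$$E_\beta(J^2)=E_\beta\operatorname{tr}\{(\nabla^2V)^2\}+\beta E_\beta\langle\nabla V,\nabla^2V\,\nabla V\rangle\leq2d.$$
By (9), $Var_\beta(|\nabla V|^2)\leq Cd$, and hence $Var_\beta(\Delta V)\leq Cd$.

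(a) The upper bound on the variance follows from (9). The lower bound follows from (11) with $\varphi(v)=v-H(\beta)$ and the Cauchy–Schwarz inequality. Comparing $\int e^{-V}=1$ with Gaussian integrals gives $\min V=O(d)$. The last claim follows from
$$2m(V-\min V)\leq|\nabla V|^2\leq2(V-\min V).$$

(b) Chebyshev's inequality gives $\pi_\beta(A_\beta)\geq1/2$. On $A_\beta$, we have $\pi/\pi_\beta=e^{\psi(\beta)+(\beta-1)V}\geq e^{-K(\beta)-|\beta-1|s}$.

(c) Take $\beta=1\pm\theta/\sqrt d$ with $\theta$ large and fixed. By (a) and (10), $A_\beta$ is contained in the respective half-line event and $K(\beta)\leq C\theta^2$. So (b) gives the first claim. For the second, apply (11) with $\beta=1$ and $\varphi(y)=\max\{-r,\min(r,y-v)\}$ to get
$$E_1\big(|\nabla V|^2I\{|V-v|<r\}\big)\leq r\sqrt{2d}.$$
The claim follows because $\pi\{|\nabla V|^2\leq md/2\}\leq C/d$.

(d) Let $B$ be a standard Brownian motion independent of $X\sim\pi_2$. By Itô's formula,
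$$V(X+B_{\sigma^2})-V(X)=\langle\nabla V(X),B_{\sigma^2}\rangle+\frac12\int_0^{\sigma^2}\Delta V(X+B_r)\,\mathrm dr+\mathcal E,$$
where $E(\mathcal E^2)\leq d\sigma^4/2\to0$. Given $X$, the first term is centred normal with standard deviation $\sigma|\nabla V(X)|$. This standard deviation has variance $O(1/d)$, by (9).

Convolution increases differential entropy. Hence, for $r\leq\sigma^2$, the Kullback–Leibler divergence of the law of $X+B_r$ from $\pi_2$ is at most $2E\{V(X+B_r)-V(X)\}\leq\ell^2$. Events of vanishing $\pi_2$-probability therefore have vanishing probability under these laws, uniformly in $r$. Since $\Delta V/d\in[0,1]$ has variance $O(1/d)$ under $\pi_2$, the integral term differs from a constant by $o(1)$ in $L^1$.

Finally, $p(X)$ is the conditional mean, given $X$, of the bounded Lipschitz function $\min(1,e^{-y})$ evaluated at the left side. This proves (d). ∎

Since $\log q_0=\frac d2\log d+O(d)$, part (a) and (10) also justify the orders of magnitude stated in Section 2.

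**Lemma 3.** *(a) For $u\geq0$, $E\sum_iW_iu(X_i)\leq C\int u\pi\min(1,t\pi)$.*

*(b) If $n\pi(A)/d\to\infty$, then w.h.p. $\sum_iW_i\geq c\,\pi(A)\inf_A\min(1,t\pi)$.*

*Proof.* By (3), $n\widetilde W_i\leq C\min\{1,t\pi(X_i)\}$. Together with (7), this gives (a). When $\xi_i=1$, the reverse inequality holds with another constant. By (4), w.h.p. at least $cn\pi(A)$ indices satisfy both $X_i\in A$ and $\xi_i=1$. Now (b) follows from (8). ∎

**Lemma 4.** *Let $u\mapsto\hat u$ be integration against a random probability measure, and let $\beta\in[1,2]$. Suppose that $P(\mathcal G)\to1$ and $E(\hat uI_{\mathcal G})\leq Ce^{3s}\{E_\beta(u^2)\}^{1/2}$ for all $u\geq0$. Then w.h.p. $|\hat h-E_\beta(h)|\leq Cd^{1/4}$ for 1-Lipschitz $h$.*

*Proof.* Take $u=\exp[\pm d^{1/4}\{h-E_\beta(h)\}]$. By (9), $E(\hat uI_{\mathcal G})\leq e^{C\sqrt d}$. By Jensen's inequality, $\hat u\geq\exp[\pm d^{1/4}\{\hat h-E_\beta(h)\}]$. Apply Markov's inequality. ∎

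### A.3 Proof of Theorem 2

(a) Suppose first that $\log n\geq K(2)+2s$, and put $\beta=\beta_n$. By Lemma 2(b), $n\pi(A_\beta)\geq e^s/2$. The definition of $\beta_n$ gives
$$\min\{1,te^{-H(\beta)}\}=\{te^{-H(\beta)}\}^{\beta-1}.$$
So Lemma 3(b) and (10) yield, w.h.p.,
$$\sum_iW_i\geq ce^{-2s}t^{\beta-1}e^{\psi(\beta)}.$$
On the other hand, $\pi\min(1,t\pi)\leq t^{\beta-1}e^{\psi(\beta)}\pi_\beta$. Lemmas 3(a) and 4 prove the claim in this case.

Now suppose that $2s<\log n<K(2)+2s$, and define $\beta\in(1,2)$ by $K(\beta)=\log n-2s$. Again $n\pi(A_\beta)\geq e^s/2$, and now $te^{-H(\beta)}\leq1$. Lemma 3(b) gives $\sum_jW_j\geq ce^{-H(\beta)-s}/q_0$ on an event $\mathcal G$ of high probability. Since $W_i\leq\pi(X_i)/q_0$, on $\mathcal G$ we have
$$\frac{W_i}{\sum_jW_j}\leq\min\{1,Ce^{H(\beta)+s}\pi(X_i)\}\leq Ce^s\{e^{H(\beta)}\pi(X_i)\}^{\beta-1}.$$
Hence, for $u\geq0$,
$$E(\hat u_{\hat w}I_{\mathcal G})\leq Ce^sne^{-K(\beta)}E_\beta(u)=Ce^{3s}E_\beta(u).$$
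If $\log n\leq2s$, the same bound holds with $\beta=1$, because $\hat u_{\hat w}\leq\sum_iu(X_i)$.

In these last two cases, Lemma 4 gives the claim with $\beta$ in place of $\beta_n$. Moreover, $0\leq K(\beta_n)-K(\beta)\leq2s$. By (10) and Lemma 2(a), this implies $0\leq\beta_n-\beta\leq Cd^{-1/4}$. Finally,
$$|\partial_\beta E_\beta(h)|=|Cov_\beta(h,V)|\leq C\sqrt d,$$
so replacing $\beta$ by $\beta_n$ costs at most $Cd^{1/4}$.

(b) By (8), we may replace $W_i$ by any common multiple of $\widetilde W_i$. We use
$$U_i=\frac{(\pi_2/\pi)(X_i)}{\xi_i+\kappa p(X_i)t\pi(X_i)}.$$
Choose $a_d\to\infty$ such that both margins in the hypothesis are at least $2a_d\sqrt d$. Let $A=\{|V-H(2)|\leq a_d\sqrt d\}$. Then $E\{U_1I_{A^c}(X_1)\}\leq\kappa\pi_2(A^c)\to0$. On $A$,
$$t\pi\leq e^{-a_d\sqrt d},\qquad\pi_2/\pi\leq ne^{-a_d\sqrt d}.$$
By (4), the variance of $n^{-1}\sum_iU_i(hI_A)(X_i)$ is at most $Cde^{-a_d\sqrt d}\to0$. Therefore
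$$\frac1n\sum_iU_ih(X_i)=\kappa E_2\{h\chi(p)\}+o_p(1),\qquad\chi(p)=\sum_{j\geq1}\frac{p^2(1-p)^{j-1}}j.$$
The function $\chi$ is continuous and at least $p_0^2$ on $[p_0,1]$. By Lemma 2(d), $\chi(p)$ is asymptotically constant under $\pi_2$. Dividing by the same expression with $h=1$ completes the proof. ∎

### A.4 Proof of Theorem 3

(a) Since $nE(\widetilde W_1)\leq1$, (8) allows us to work with $\widetilde W_i$. By (4),
$$Var\Big\{\sum_i\widetilde W_ih(X_i)\Big\}\leq Cd\max\pi/q_0\to0.$$
The mean of this sum is
$$\int h(x)\pi(x)E\{n/(n+D_1)\mid X_1=x\}\,\mathrm dx.$$
As $\bar k/n\asymp e^V/t$, the conditional expectation differs from $I\{V\leq\log t\}$ by at most $Ce^{-|V-\log t|}$. The $\pi$-integral of this bound tends to zero by Lemma 2(c). Finally, $\{V\leq\log t\}=\{\pi\geq q_0/n\}$.

(b) Put $y=te^{-H(1)-(a-1)\sqrt d}\leq1$, and let $A=\{V\leq H(1)+(a-1)\sqrt d\}$. By Lemmas 2(c) and 3(b), w.h.p. $\sum_iW_i\geq c_ay$ for some $c_a>0$. By Lemma 3(a), $E\sum_iW_ih(X_i)\leq Cye^{-\sqrt d}$. Hence $\hat h_{\hat w}\xrightarrow{\mathrm p}0$, while $\liminf E_\pi(h)>0$ by Lemma 2(c).

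If $(\log n-\log n_*)/\sqrt d\to\infty$, then $\pi\{V\leq\log t\}\to1$ and (a) gives consistency. Otherwise (b) applies along a subsequence. ∎

### A.5 Proof of Theorem 4

(a) The function $b$ in (2) is bounded by $C$, so $\sigma^2_{\hat w}(h)\leq C$. By Theorem 3(a), $\sum_iW_i\xrightarrow{\mathrm p}1$. It therefore suffices to study $\sum_ib(X_i)/R_i$. Define
$$\Lambda=d^2\log n,\qquad F=\{\bar k\leq n/\Lambda\},\qquad r_n=E_g\min(1,\bar k/n).$$
Then $g(F^c)\leq\Lambda r_n$ and $E_g(\bar kI_F)\leq nr_n$. For fixed $\theta\in(0,1)$,
$$r_n\leq C\int\min(\pi,1/t)\leq Ct^{\theta-1}\int\pi^\theta\leq n^{\theta-1}d^{d/2}e^{C_\theta d}.$$
Here $d^{d/2}\leq n^{1/(2+2\varepsilon)}$ and $\Lambda e^{C_\theta d}=n^{o(1)}$. Choosing $\theta$ small gives $\Lambda r_n=o(n^{-1/2})$. We call a term *negligible* if it is $O_p(\Lambda r_n)$. By Lemma 3(a), replacing $b$ by $b_F=bI_F$ causes a negligible error.

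*Step 1: a lower bound on $R_i$.* We use a standard Laplace transform argument (cf. León and Perron, 2004). Fix $x\in F$, and let $M=\bar k(x)/p_0$ and $f=k_x/M\in[0,1]$. For every $v\in L^2(g)$,
$$0\leq\langle v,Gv\rangle\leq(1-\gamma)\|v\|^2+\gamma\langle v,1\rangle^2.$$
It follows that the operator $e^{-f/2}Ge^{-f/2}$ has norm at most
$$1-\gamma+\gamma E_g(e^{-f})\leq1-\gamma/(2M).$$
There are at least $\lfloor n/2\rfloor$ indices on one side of $i$. Hence
$$E\{e^{-\sum_{j\neq i}f(X_j)}\mid X_i=x\}\leq\|k_x\|e^{-3\gamma n/(16M)}.$$
Since $R_i\geq p_0M\sum_{j\neq i}f(X_j)$, Markov's inequality gives
$$P(R_i\leq p_0\gamma n/8\mid X_i=x)\leq\|k_x\|e^{-\gamma n/(16M)}\leq n^{-2}.$$
Thus w.h.p. $R_i\geq cn/d$ for all $i$ with $X_i\in F$.

*Step 2: expansion.* Write
$$\frac1{R_i}=\frac2n-\frac{R_i}{n^2}+\frac{(R_i-n)^2}{n^2R_i}.$$
For $x\in F$, Lemma 1 gives $E\{(R_i-n)^2\mid X_i=x\}\leq Cn\bar k(x)$. With Step 1, the contribution of the last term is $O_p(dr_n)$.

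The contribution of $R_i/n^2$ is
$$S=n^{-2}\sum_{i,j}b_F(X_i)\zeta_jk(X_j,X_i).$$
By (6), for $x\in F$,
$$\sum_jE\{(k_xI_{F^c})(X_j)\mid X_i=x\}\leq nGI_{F^c}(x)+Cd\bar k(x).$$
So the terms of $S$ with $X_j\notin F$ are negligible.

*Step 3: the double sum.* As $k$ is continuous and nonnegative definite, $k(x,z)=\langle\Psi(x),\Psi(z)\rangle$ for a continuous map $\Psi$ into a separable Hilbert space. The remaining part of $S$ is the inner product of
$$n^{-1}\sum_ib_F(X_i)\Psi(X_i)\quad\text{and}\quad n^{-1}\sum_j\zeta_jI_F(X_j)\Psi(X_j).$$
Applying (4) coordinatewise, each vector has mean squared distance at most $Cdr_n$ from its mean. The inner product of the two centred vectors is therefore negligible. Up to negligible terms,
$$S=\frac1n\sum_i(b_FGI_F)(X_i)+\frac1n\sum_j\zeta_j(I_FGb_F)(X_j)-E_g(b_FGI_F).$$
Removing all truncations costs at most $Cg(F^c)$ in $L^1$, and $E_g(b)=0$. We conclude that
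$$\sum_i\frac{b(X_i)}{R_i}=\frac1n\sum_{i=1}^n\{b(X_{i+1})-\zeta_iGb(X_i)\}+o_p(n^{-1/2}).$$

The summands are martingale differences with bounded fourth moments. Their conditional variances are $\{G(b^2)-p(Gb)^2\}(X_i)$, which are bounded and have mean $\sigma^2_{\hat w}(h)$. By (4), the average of these variances differs from $\sigma^2_{\hat w}(h)$ by $o_p(1)$. Apply the martingale central limit theorem (Hall and Heyde, 1980, Chapter 3) along subsequences on which $\sigma^2_{\hat w}(h)$ converges.

(b) The claim for $\hat h_{MH}$ follows from (4), because $\sum_i\xi_i\geq n$ and $\xi_1\{h(X_1)-E_\pi(h)\}$ has mean zero and bounded variance.

If $\log n\leq\log n_*+s$, Theorem 3(b) supplies an indicator for which the error of $\hat h_{\hat w}$ is of order one. Otherwise $\pi\{V\leq\log t\}\geq1/2$, so w.h.p. $\sum_iW_i\geq1/4$. Take $h=I\{V\geq v\}$ with $v=\log(td)$. Lemma 3(a) gives $\hat h_{\hat w}=O_p\{E_\pi(h)/d\}$.

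It remains to bound $E_\pi(h)$ from below. Choose $x_0$ with $V(x_0)=v$, and let $y=\nabla V(x_0)$. Then $|y|^2\leq Cd\log d$. On the half-space $\langle y,z\rangle\geq0$,
$$v\leq V(x_0+z)\leq v+\langle y,z\rangle+|z|^2/2.$$
Integrating over this half-space gives
$$E_\pi(h)\geq\frac{c\,2^{d-1}e^{-v}}{1+|y|}\geq e^{-v}=\frac{q_0}{nd}.$$
Hence $(n/d)^{1/2}E_\pi(h)\geq d^{\varepsilon d/2}e^{-Cd}\to\infty$. ∎

### A.6 Proof of Theorem 5

Put $Q=n2^de^{\psi(2)}/q_0$. We bound the weights of the interior states from above and their total from below.

*Upper bound.* For $1<i<n$,
$$W_i^-\leq\{\rho(X_{i-1},X_i)\rho(X_{i+1},X_i)\}^{-1/2}.$$
The two neighbours are independent given $X_i=x$. By convexity, $\pi(x+u)\leq\pi(x)e^{-\langle\nabla V(x),u\rangle}$. Thus
$$E(W_i^-\mid X_i=x)\leq p_0^{-2}\Big[\int\{q(u)\pi(x+u)\}^{1/2}\mathrm du\Big]^2\leq\frac{C2^d\pi(x)}{q_0}e^{\sigma^2|\nabla V(x)|^2/2}.$$
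The function $|\nabla V|$ is 1-Lipschitz with $\pi_2$-mean at most $\sqrt d$, so (9) gives $E_2e^{\sigma^2|\nabla V|^2}\leq C$. By the Cauchy–Schwarz inequality, for $u\geq0$,
$$E\sum_{1<i<n}W_i^-u(X_i)\leq CQ\{E_2(u^2)\}^{1/2}.\tag{12}$$

*Lower bound.* Call an interior index $i$ *long* if $X_i\in A_2$ and both values $|X_{i\pm1}-X_i|^2/\sigma^2$ lie in $[2d,2d+1]$. By Stirling's formula, a $\chi^2_d$ variable falls in this interval with probability at least $cd^{-1/2}(2/e)^{d/2}$. The pairing of $\pm u$ in A.2 shows that such increments have average acceptance probability at least $c$. Thus $i$ is long with probability
$$P_0\geq cd^{-1}(2/e)^d\pi(A_2)\geq e^{-Cd}.$$
The indicators of long indices have covariance at most $(1-\gamma)^{l-2}P_0$ at lag $l\geq2$. So, for large $C_1$, w.h.p. there are at least $nP_0/2$ long indices.

Condition on a long triple, with $X_i=x$ and $X_{i+1}=z$. We claim that, with conditional probability $1-o(1)$ uniformly,
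$$1/W_i^-\leq d\,e^{-d}q_0/\pi(x).\tag{13}$$
We treat the terms $j=i+1+l$ with $l\geq0$. The past is handled in the same way.

For $1\leq l\leq32$, the density of $X_j-z$ is at most $p_0^{-l}$ times the $\mathcal N(0,l\sigma^2I)$ density. Chebyshev's inequality gives $|X_j-x|^2\geq2d\sigma^2$ with probability $1-O(1/d)$. For $l=0$ this inequality holds by definition. Each of these finitely many terms is then at most $\xi_je^{-d}q_0/\pi(x)$, and their $\xi_j$ sum to at most $d/4$ with probability $1-O(1/d)$.

For $l>32$, the conditional mean of $\xi_j\rho(X_j,x)$ is
$$\kappa p(x)\langle k_x,G^{l-1}k_z\rangle\leq C\{1+(1-\gamma)^{l-32}\|k_x\|\,\|G^{31}k_z\|\}.$$
By reversibility, $\|G^{31}k_z\|^2$ is the 64-step transition density from $z$ to $z$, divided by $g(z)$. It is therefore at most $C8^{-d}q_0/\pi(z)$. Also $\pi(z)\geq\pi(x)e^{-C\sqrt d}$, because $|\nabla V(x)|\leq C\sqrt d$ on $A_2$ and $|z-x|\leq C$. By (5), these terms have total conditional mean at most
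$$Cn+e^{C\sqrt d}8^{-d/2}q_0/\pi(x)=o\{e^{-d}q_0/\pi(x)\}.$$
Here we used $\sqrt8>e$ and the upper bound on $n$, with $C_1$ large. This proves (13).

By Markov's inequality, w.h.p. only $o(nP_0)$ long indices violate (13). Lemma 2(b) and (10) now give, w.h.p.,
$$\sum_{1<i<n}W_i^-\geq\frac{cnP_0\,e^{d-H(2)-s}}{dq_0}\geq e^{-3s}Q.$$
With (12), Lemma 4 proves the assertion for the weighted average over the interior states.

Finally, consider the two end states. W.h.p. $W_1^-\leq1/\rho(X_1,X_2)\leq e^{Cd}/q_0$, and the same bound holds for $W_n^-$. Since $e^{-3s}Q\geq ne^{-Cd}/q_0$, their share of the total weight is at most $e^{-d}$ when $C_1$ is large. Their values of $h-E_2(h)$ are $O_p(\sqrt d)$, so they do not affect the conclusion. ∎
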